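# A sharp threshold for finding support vectors by scoring small subsets

Claude

*Autonomous unpublished manuscript*

**Abstract** The tightest enclosure of $n$ points in $\mathbb R^d$ between two parallel hyperplanes, measured vertically, is determined by a subset of $d+1$ points of largest height. We ask whether smaller subsets can do the same work if the height is replaced by an arbitrary score and the search is repeated. A $k$-scan returns the best $k$-tuple of data points for a score that depends on the tuple and on earlier answers. For $d\ge3$ and $k\le d$, we prove that a deterministic algorithm that reaches the data only through $k$-scans needs at least $(n-d)/k$ scans in the worst case, almost enough to read every point. A randomized algorithm needs $\Theta(\log n)$ scans for fixed $d$, and $\Omega((d/k)\log(n/d))$ scans when $k\le d/2$ and $n/d$ is large. The examples satisfy the Haar condition. The lower bounds also hold for Chebyshev and maximal margin separations.

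**Keywords** Support vectors · Elemental subsets · Radon partition · Exchange algorithms · Lower bounds

**Mathematics Subject Classification (2020)** 52A35 · 68Q17 · 90C05

## 1 Introduction

An optimal enclosing or separating hyperplane depends on only a few data points, its support vectors. Many algorithms look for these points in the same way. They assign a score to the data, bring in the best candidates, and revise the score.

Stiefel's exchange algorithm scores single points, usually by their residual [15]. Sequential minimal optimization for support vector machines selects pairs [6, 14], and other decomposition methods select larger working sets [9]. At the far end of this scale lies a theorem of de la Vallée Poussin [16]. If we score the subsets of $d+1$ points in $\mathbb R^d$, the elemental subsets, by their height, then the best subset solves the enclosure problem at once.

Veelaert [17] uses this theorem, together with the Radon partitions of elemental subsets, to compute enclosures and separations by exchanges. Under an unproven assumption on the growth of the height, he estimates the number of exchanges as $O((d+1)\log n)$. He also points out that the largest residual need not give the largest increase in height, and asks which data points are involved in the iterations of maximal margin algorithms. It is natural to hope that a better score, perhaps one that looks at several points together, brings us gradually closer to the single step of de la Vallée Poussin.

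Lower bounds for particular scores are well known. Klee and Minty [11] and Jeroslow [8] treat two classical simplex rules. Gärtner et al. [7] and Milatz [12] treat the uniformly random choice in fixed dimension. Bounds that do not depend on the score come from communication complexity. Kane et al. [10] show that two parties who learn a halfspace deterministically must exchange about $d+\log n$ points, up to logarithmic factors. Braverman et al. [2] prove a bound of order $d\log n$, counted in bits rather than points, for deciding separability. Planar bounds for streaming algorithms appear in [1, 4]. These arguments do not apply to arbitrary scores on pairs, because such a score can combine the data of both parties at no cost.

In this paper we show that for $d\ge3$ the transition is abrupt. In the worst case, every deterministic algorithm that scores subsets of $k\le d$ points needs at least $(n-d)/k$ rounds, whatever its scores and its memory. Randomization reduces this to order $\log n$ for fixed $d$, but no further. For $k=1$ and $n\ge d^2$ large, our randomized lower bound has the order of Veelaert's estimate.

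As in [1, 10], we hide a pointer chasing problem [13] in convex curves at successively finer scales. We also use the standard device of splitting a secret into additive shares. The new element is a geometric construction in which each of the $d+1$ support vectors carries a share, so that any $d$ points miss one. No dimension can be spent on auxiliary points if the threshold is to be exact.

Section 2 defines scans and gives the upper bounds. Section 3 contains the construction. The deterministic and randomized lower bounds are proven in Sections 4 and 5. Section 6 transfers them to separations, and Section 7 to exchange algorithms.

## 2 Enclosures and scans

### 2.1 Elemental subsets

Throughout the paper $r=d+1$ and $n\ge r$. We write a point as $p=(x,y)$, where $x\in\mathbb R^{d-1}$ is its projection. A *slab* is a set of the form $|y-a_0-a\cdot x|\le\epsilon$. The *slack* of $p$ on side $\sigma\in\{-1,1\}$ of the slab is
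$$\epsilon-\sigma(y-a_0-a\cdot x).$$
The *height* $\epsilon(S)$ of a finite set $S$ is the smallest $\epsilon$ for which some slab contains $S$.

A set satisfies the *Haar condition* if the projections of any $d$ of its points are affinely independent. Its subsets of $r$ points are called *elemental*. For an elemental subset $E=\{(x_i,y_i)\}$ there are signs $\sigma_i$ and weights $\lambda_i>0$ with
$$\sum\lambda_i=1,\qquad \sum\sigma_i\lambda_i=0,\qquad \sum\sigma_i\lambda_ix_i=0. \tag{1}$$
The signs give the Radon partition of the projections. Under the Haar condition, $\epsilon(S)$ is the largest height of an elemental subset of $S$. An elemental subset of this height has a unique tightest slab, which contains $S$ [17, Theorems 1 and 4]. To *find the support vectors* of $S$ means to output an elemental subset of largest height.

**Lemma 1** *Let $S$ satisfy the Haar condition, and let $E\subseteq S$ be elemental with signs as in (1). Suppose that a slab with $\epsilon>0$ has zero slack at each point of $E$ on side $\sigma_i$, and contains $S\setminus E$ in its interior. Then $E$ is the only elemental subset of largest height.*

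*Proof* For any slab with parameter $\epsilon'$, the slacks of $E$, averaged with the weights $\lambda_i$, give $\epsilon'-\sum\sigma_i\lambda_iy_i=\epsilon'-\epsilon$. Hence $\epsilon(E)=\epsilon$. Any other elemental subset has at most $d$ points on the boundary of the given slab. Their projections are affinely independent, so a small change of $a_0$ and $a$ moves them all into the interior. The height of that subset is therefore less than $\epsilon$. □

### 2.2 Scans

**Definition 1** In a *$k$-scan* an algorithm specifies a linear order on $(\mathbb R^d)^k$, and *retrieves* the first tuple of $S^k$ in this order. A *$k$-scan algorithm* knows $n$ and $d$, and has access to $S$ only through $k$-scans. Each order may depend on all earlier answers. A randomized algorithm is a probability distribution over deterministic ones.

Any score, with ties broken lexicographically, defines such an order. We require neither continuity nor computability, and we do not limit the memory. Taking the first point outside a slab is a 1-scan if the input is sorted lexicographically, and a randomized 1-scan if the input is shuffled.

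One $k$-scan can simulate $k$ successive 1-scans. It suffices to compare two tuples at the first position where they differ, using the order that the algorithm would choose after retrieving their common initial part.

### 2.3 Upper bounds

The following bounds are known in substance. The third comes from Clarkson's reweighting algorithm [5], in the simplified form of Brise and Gärtner [3]. We recall the argument to show that it uses nothing but scans.

**Theorem 1** *Let $S$ be a set of $n$ points that satisfies the Haar condition. Its support vectors can be found with one $(d+1)$-scan. For $k\le d$ they can be found with $\lceil n/k\rceil$ deterministic $k$-scans, and with probability at least $2/3$ with $O((d^3/k)\log n)$ randomized $k$-scans.*

*Proof* For the first bound we score by height, and for the second we retrieve every point.

For the third, retrieve an elemental subset $E_0$ and give all points weight 1. In each round, draw $2r^2$ points independently in proportion to their weights. Compute the tightest slab of these points together with $E_0$, and double the weights outside it. Each draw is a 1-scan, in which we minimize an independent exponential random number divided by the weight.

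Among $2r^2+1$ draws, at most $r$ lie outside the slab of the others. Hence the expected total weight after $t$ rounds is at most $n(1+1/(2r))^t$. A computed slab that does not contain $S$ misses a point of a fixed elemental subset of largest height. If this happens in all $t$ rounds, the total weight is at least $2^{t/r}$. This event has probability at most $ne^{t/(2r)}2^{-t/r}$, which is below $1/3$ for some $t=O(r\log n)$. We output the highest elemental subset among the retrieved points. □

## 3 Elemental subsets that share a secret

From now on $d\ge3$. We first describe the examples combinatorially, and then realize them in $\mathbb R^d$.

### 3.1 Keys and labels

The indices $1,\ldots,r$ will be called *clusters*. We divide them into $q=\lfloor r/2\rfloor\ge2$ *groups* $G_1=\{1,2\}$, $G_2=\{3,4\},\ldots$, where the last group receives a third index if $r$ is odd. The clusters of a group are given coefficients $\theta_i$, equal to $(1,-1)$ or $(1,1,-2)$. In both cases the coefficients sum to zero.

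Fix integers $m\ge1$ and $B\ge2$. A *key* assigns a *value* $c_{i,t}\in\{0,\ldots,B-1\}$ to each cluster $i$ in each *round* $t=1,\ldots,m$. The *digits* of the key are
$$b_{v,t}=\sum_{i\in G_v}\theta_ic_{i,t}\ \in\ D:=\{-2(B-1),\ldots,2(B-1)\}.$$
We write $c_i$ and $b_v$ for the corresponding words of length $m$. Round $t$ of group $v$ is *step* number $s(v,t)=(t-1)q+v$.

Each point will guess the digits of the preceding group and of the last group. Accordingly, let $J_1=\{q\}$, and let $J_v=\{v-1,q\}$ for $v\ge2$.

**Definition 2** A *label* of cluster $i\in G_v$ consists of a word of values $c'\in\{0,\ldots,B-1\}^m$ and a *guess* $b'_w\in D^m$ for each $w\in J_v$. The entry $c'_t$ belongs to step $s(v,t)$, and the entry $b'_{w,t}$ to step $s(w,t)$.

For a given key, the label is *true* if $c'=c_i$ and $b'_w=b_w$ for all $w\in J_v$. It is *dominated* if it has a wrong entry and, at the first step with a wrong entry, it has no value that exceeds the corresponding value of the key.

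Thus each key has $r$ true labels, one in every cluster. The entries that follow the first wrong step have no influence on domination.

### 3.2 Tangents at different scales

Let $\xi>0$ be small. Fix a group $v$ and abbreviate $s_t=s(v,t)$. For an integer word $b$ of length $m$, define
$$g_v(b)=\sum_t b_t\xi^{s_t^2},\qquad \psi_v(b)=2\sum_t b_t\xi^{s_t},$$
$$\varphi_v(b)=\sum_t b_t\xi^{s_t^2}\Big(b_t\xi^{s_t}+2\sum_{t'<t}b_{t'}\xi^{s_{t'}}\Big),$$
and let
$$L_{v,b}(u)=\varphi_v(b)+\psi_v(b)\,(u-g_v(b)).$$
The affine function $L_{v,b}$ behaves as the tangent of a convex curve at the point $(g_v(b),\varphi_v(b))$.

**Lemma 2** *Suppose that $b$ and $b'$ first differ in round $t$, and let $s=s(v,t)$. As a polynomial in $\xi$, the difference $\varphi_v(b)-L_{v,b'}(g_v(b))$ has lowest term $(b_t-b'_t)^2\xi^{s^2+s}$.*

*Proof* Let $P=2\sum_{t'<t}b_{t'}\xi^{s_{t'}}$. The common initial part of the two words contributes $P\,(g_v(b)-g_v(b'))$ both to $\varphi_v(b)-\varphi_v(b')$ and to $\psi_v(b')(g_v(b)-g_v(b'))$. These contributions cancel. Each remaining term has an exponent $s_j^2+s_l$ with $j,l\ge t$. The smallest exponent is $s^2+s$, and its coefficient is
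$$b_t^2-(b'_t)^2-2b'_t(b_t-b'_t)=(b_t-b'_t)^2.\qquad\square$$

### 3.3 Realization of the labels

All points will lie close to one fixed elemental subset, apart from some fillers. The clusters of a group use the same tangents. Their convex terms therefore cancel in the combination with coefficients $\theta_i$, and only the digits remain.

**Lemma 3** *There is a set $U\subset\mathbb R^d$ that satisfies the Haar condition, consists of one point for each label and $n$ filler points, and has the following property. For every key, if $S\subseteq U$ consists of the $r$ true points, some dominated points and some fillers, then the true points form the only elemental subset of $S$ of largest height. The coordinates can be taken rational, with binary length polynomial in $d$, $m$, $\log B$ and $\log n$.*

*Proof* With the unit vectors $e_j$ of $\mathbb R^{d-1}$, let
$$x_1=-e_1,\qquad x_i=e_{i-1}\ \ (2\le i\le d),\qquad x_r=-(e_2+\cdots+e_{d-1}).$$
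Let $\sigma_1=\sigma_2=-1$, and let $\sigma_i=1$ for $i\ge3$. The points $p_i=(x_i,\sigma_i)$ satisfy (1) with weights $1/4$ for $i\le2$ and $1/(2d-2)$ for $i\ge3$. Their projections affinely span $\mathbb R^{d-1}$, so they also satisfy the Haar condition.

The slack of $p_i$ on side $\sigma_i$ is
$$\alpha_i=\epsilon-1+\sigma_i(a_0+a\cdot x_i).$$
If all $\alpha_i$ vanish, then $\epsilon=1$ by (1), and hence $a_0=0$ and $a=0$. The $\alpha_i$ can therefore serve as coordinates for $(a_0,a,\epsilon)$. Since $\sigma_i$ is constant on each group and the $\theta_i$ sum to zero,
$$u_v:=\sum_{i\in G_v}\theta_i\alpha_i$$
is a linear function of $a$ alone.

For a label of cluster $i\in G_v$ we can thus write
$$g_v(c')+\sum_{w\in J_v}L_{w,b'_w}(u_w)=\beta+\gamma\cdot a.$$
We represent the label by the point $(x_i-\sigma_i\gamma,\ \sigma_i(1+\beta))$. Its slack on side $\sigma_i$ is
$$\alpha_i-g_v(c')-\sum_{w\in J_v}L_{w,b'_w}(u_w). \tag{2}$$
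For the moment the fillers are placed at the origin.

Given a key, consider the slab with coordinates
$$\alpha_i=g_v(c_i)+\sum_{w\in J_v}\varphi_w(b_w)\qquad(i\in G_v).$$
The sum over $w$ is the same for all $i\in G_v$, so that $u_v=g_v(b_v)$ for every $v$. For this slab (2) becomes
$$g_v(c_i)-g_v(c')+\sum_{w\in J_v}\big(\varphi_w(b_w)-L_{w,b'_w}(g_w(b_w))\big). \tag{3}$$
This expression vanishes for a true label.

Now let the label be dominated, with its first wrong entry at step $s$. If it has a wrong value at that step, the value is too small. Then $g_v(c_i)-g_v(c')$ begins with a positive multiple of $\xi^{s^2}$, while by Lemma 2 the other terms of (3) have degree at least $s^2+s$. Otherwise a guess is wrong at step $s$. Then the sum in (3) begins with a positive multiple of $\xi^{s^2+s}$, while all terms of $g_v(c_i)-g_v(c')$ have degree at least $(s+1)^2$. In both cases (3) is positive for small $\xi$.

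As $\xi\to0$, the points of cluster $i$ tend to $p_i$ and the slab tends to $|y|\le1$. For small $\xi$, the true points therefore have Radon signs $\sigma_i$, and the dominated points and fillers lie in the interior of the slab. One value of $\xi$ serves for all keys, as there are finitely many.

The slab through the true points is the solution of a nonsingular linear system, and all remaining conditions are strict. They survive a small perturbation that makes the points distinct and enforces the Haar condition. Lemma 1 now gives the required property.

Finally, all conditions are expressed by signs of determinants. These are polynomials in $\xi$ whose degree and coefficient length are polynomial in $d$, $m$ and $\log B$. Hence $\xi$ and the size of the perturbation can be powers of $1/2$ with polynomially bounded exponents. The Haar condition asks that one nonzero polynomial of degree at most $d|U|^d$ does not vanish. It can be met on a grid with $d|U|^d+1$ choices per coordinate, which adds polynomially many bits. □

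## 4 Deterministic algorithms

A tuple of at most $d$ points always misses a cluster. An adversary can use the value of that cluster to make every point of the tuple irrelevant.

**Theorem 2** *Let $d\ge3$ and $1\le k\le d$. Suppose that a deterministic $k$-scan algorithm finds the support vectors of every set of $n$ points in $\mathbb R^d$ that satisfies the Haar condition, using at most $T$ scans. Then*
$$T\ge\frac{n-d}{k}.$$

*Proof* Suppose instead that $kT\le n-r$. We may assume that the algorithm always makes $T$ scans. Apply Lemma 3 with $m=T+1$ and $B=k+1$. We fix round $t$ of the key after scan $t$, in such a way that every point retrieved so far is dominated or is a filler.

Before scan $t$, call a labeled point *alive* if all its entries in rounds $1,\ldots,t-1$ are correct. Let $P_t$ consist of the alive points, the points retrieved earlier, and all fillers. We answer scan $t$ with the first tuple of $P_t^k$. Let $N$ be the set of alive points in this tuple.

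Since $|N|\le k<r$, some cluster $j$ contains no point of $N$. Let $j\in G_v$. We call $j$ *free*, as well as the first cluster of each group after $G_v$. All other clusters receive the largest value $B-1$ in round $t$. In each group $G_w$ with $w\ge v$, we choose the value of the free cluster so that $b_{w,t}$ differs from all guesses of this digit made by points of $N$. This is possible because there are $k+1$ choices and at most $k$ guesses.

A point of $N$ in a group $G_w$ with $w\le v$ has a wrong guess for $b_{q,t}$. Its cluster is not free, so its value in round $t$ is not too large. It is therefore dominated. A point of $N$ in a group $G_w$ with $w>v$ has a wrong guess for $b_{w-1,t}$, and this entry precedes its value in round $t$. It is dominated as well.

After $T$ scans we choose the last round of the key arbitrarily. Let $S$ consist of the retrieved points, the $r$ true points, and enough further fillers to make $|S|=n$. The sets $P_t$ decrease and all contain $S$, and every answer lies in $S^k$. Hence all answers were correct for $S$.

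By Lemma 3 the algorithm must output the true points. But two different choices for the last round give the same answers and different true points, a contradiction. □

By Theorem 1, this bound is within $d/k+1$ of the best possible. The sets in the proof have coordinates of length polynomial in $n$.

## 5 Randomized algorithms

Against a randomized algorithm the set must be chosen in advance. We include a point for every possible guess, and let the values follow from random tables.

**Theorem 3** *Let $d\ge3$, $1\le k\le d$, $r=d+1$ and $\rho=r/(r-k)$. Suppose that a randomized $k$-scan algorithm uses at most $T$ scans, and that for every set of $n$ points in $\mathbb R^d$ that satisfies the Haar condition it finds the support vectors with probability at least $2/3$. Then*
$$T\ge\frac rk\left(\frac{\log(n/r)}{40\log(15\rho)}-3\right).$$

*Proof* Let $B$ be the smallest odd integer with $B\ge48\rho^2$, and let
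$$m=\left\lfloor\frac{\log(n/r)}{4\log(15\rho)}\right\rfloor,\qquad \ell=\left\lceil\frac{r-k}2\right\rceil .$$
We may assume that $m\ge1$. Note that $|D|<4B\le200\rho^2<(15\rho)^2$.

*The random set.* For each cluster $i$ and each word $z$ over $\mathbb Z_B$ of length less than $m$, choose $f_i(z)\in\mathbb Z_B$ uniformly and independently. For $i\in G_v$ and each choice of the guesses $b'_w$, $w\in J_v$, we include in $S$ the point with values
$$c'_t=\big(f_i(z'_1,\ldots,z'_{t-1})+b'_{v-1,t}\big)\bmod B,\qquad z'_t:=b'_{q,t}\bmod B. \tag{4}$$
Here the term $b'_{v-1,t}$ is present only if $v\ge2$ and $i$ is the first cluster of $G_v$. The number of these points does not depend on the tables, and is at most $r|D|^{2m}\le n$. We complete $S$ with a fixed set of fillers.

In (4), each value depends only on guesses at earlier steps. Using digits in place of guesses, the same formula therefore defines a key step by step. The true points of this key belong to $S$. Every other labeled point of $S$ has correct values up to and including the step of its first wrong guess, and is dominated. By Lemma 3, the true points are the support vectors.

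Write $z_t=b_{q,t}\bmod B$. Summing (4) along the groups gives
$$z_t\equiv\sum_{i=1}^r\theta_if_i(z_1,\ldots,z_{t-1})\pmod B. \tag{5}$$

*Progress of the algorithm.* By averaging, we can fix a deterministic algorithm that succeeds on this random set with probability at least $2/3$. We append $\lceil r/k\rceil$ scans that retrieve its output whenever the output is correct.

For $1\le h\le m+1$, call a labeled point *$h$-deep* if $z'_t=z_t$ for all $t<h$. Let $\tau_h$ be the first scan after which at least $\ell$ distinct $h$-deep points have been retrieved, or $\infty$ if there is no such scan. In a successful run
$$\tau_1\le\cdots\le\tau_{m+1}\le T+\lceil r/k\rceil. \tag{6}$$

Fix $h\le m$. Let $X$ be the number of distinct $(h+1)$-deep points retrieved up to and including scan $\tau_h$, with $X=0$ if $\tau_h=\infty$. Let $A_j$ be the event that $\tau_h<\infty$ and that no $h$-deep point of cluster $j$ has been retrieved by then. At that moment the number of retrieved $h$-deep points is at most $\ell-1+k\le r-\ell$. Hence at least $\ell$ of the events $A_j$ occur whenever $\tau_h<\infty$, and
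$$\ell X\le\sum_{j=1}^rX\,1_{A_j}. \tag{7}$$

*The missing share.* We claim that $\mathbb E[X1_{A_j}]\le r/B$. Divide the outcomes of the tables into classes of $B$ outcomes that differ only in the entry $f_j(z_1,\ldots,z_{h-1})$. This is well defined, because that entry does not affect $z_1,\ldots,z_{h-1}$. Within a class, being $h$-deep has a fixed meaning, and the sets $S$ differ only in the $h$-deep points of cluster $j$. Since $B$ is odd, $\theta_j$ is invertible modulo $B$. By (5), $z_h$ takes each value once in the class.

Consider two outcomes of one class that both lie in $A_j$, with times $\tau_h$ and $\tau'_h$. We show by induction that their runs coincide through scan $\min(\tau_h,\tau'_h)$. If the earlier answers agree, both runs use the same order in the next scan. Neither answer contains an $h$-deep point of cluster $j$, so each answer is available in both sets. Each is first in its own set, and hence the two are equal. It follows that $\tau_h=\tau'_h$.

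All members of the class that lie in $A_j$ have thus retrieved the same $h$-deep points by scan $\tau_h$. There are at most $r$ such points, and each is $(h+1)$-deep for only one value of $z_h$. The sum of $X1_{A_j}$ over the class is therefore at most $r$, which proves the claim.

*Counting the scans.* From (7), the claim and $r/\ell\le2\rho$ we obtain
$$\mathbb E X\le\frac{r^2}{\ell B}\le\frac{\ell}{12}.$$
By Markov's inequality, $X>\ell/2$ has probability at most $1/6$. With probability at least $1/2$, the run is successful and $X\le\ell/2$. In that case
$$\tau_{h+1}-\tau_h\ge\left\lceil\frac{\ell}{2k}\right\rceil\ge\max\left\{1,\frac{r-k}{4k}\right\}\ge\frac r{5k}.$$
We sum over $h=1,\ldots,m$ and take expectations, counting unsuccessful runs as zero. By (6) this gives $T+\lceil r/k\rceil\ge mr/(10k)$. The theorem follows from $\lceil r/k\rceil\le2r/k$ and the choice of $m$. □

Together with Theorem 1, this shows that $\Theta(\log n)$ randomized scans are necessary and sufficient for fixed $d\ge3$ and every $k\le d$. For $k\le d/2$ we have $\rho<2$, and the bound is $\Omega((d/k)\log(n/d))$ once $n/d$ exceeds an absolute constant.

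The dependence on $\rho$ cannot simply be dropped. Let $k=d$ and $n=d^2$. Two scans draw $2d$ uniformly random points, and with probability at least $1-e^{-2}$ one of them lies in a fixed elemental subset of largest height. A third scan then solves the problem, by selecting the $d$-tuple that gives the largest height together with the points drawn.

## 6 Chebyshev and maximal margin separation

In a separation problem each point carries its class, which a score may use. We look for two parallel supporting hyperplanes between the classes. The Chebyshev separation maximizes their vertical distance, and the maximal margin separation their Euclidean distance. The support vectors are the points on these hyperplanes.

**Theorem 4** *Let $d\ge3$ and $1\le k\le d$. The bounds of Theorems 2 and 3 also hold for finding the support vectors of a Chebyshev or maximal margin separation by $k$-scans. This remains true if the input is promised to be linearly separable, to satisfy the Haar condition, and to have the same $d+1$ support vectors for both separations.*

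*Proof* We reverse the displacement used in [17]. Raise the points of clusters 1 and 2 by 2 and assign them to the upper class. Lower all other points of $U$ by 2 and assign them to the lower class. This is a fixed injective map on $U$, so scans of the new sets are scans of the old sets.

Let $S$ be as in Lemma 3, with tightest slab $(a_0,a,\epsilon)$, and let $\delta=2-\epsilon$, which is close to 1. The upper class satisfies $y-a_0-a\cdot x\ge\delta$, and the lower class satisfies $y-a_0-a\cdot x\le-\delta$. Equality holds exactly at the true points. Averaging with their weights from (1) shows that no larger $\delta$ is possible, and that every optimal solution has equality at all of them. This is therefore the unique Chebyshev separation.

For the margin we use the criterion of [17, Theorem 8]. As $\xi$ and the perturbation tend to zero, the orthogonal projections of the true points onto the separating hyperplane tend to the points $(x_i,0)$. If both are small enough, the two classes still form the Radon partition of these projections. The convex hulls of the classes then contain two points whose distance equals the distance between the supporting hyperplanes. Hence no separation has a larger margin, and the maximal margin separation, being unique, is the one we have found. □

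The threshold is again $d+1$. For separable classes, the orthogonal projections of the maximal margin support vectors of the two classes have intersecting convex hulls. At most $d+1$ of them already have this property [17, Theorem 5]. One $(d+1)$-scan for the subset of smallest margin therefore yields the optimal hyperplane.

## 7 Number of exchanges

Consider an exchange algorithm that starts from the first $d+1$ points of the input. In each iteration it brings in at most $k$ points, chosen by a $k$-scan. On lexicographically sorted input, the initial subset can be retrieved with $\lceil r/k\rceil$ scans. The worst-case number of iterations thus satisfies the bounds of Theorems 2 and 3, reduced by $\lceil r/k\rceil$. We state the two extreme deterministic cases.

**Corollary 1** *Let $d\ge3$, and consider sets of $n$ points that satisfy the Haar condition.*

*(a) If the entering point is chosen by any deterministic 1-scan, the exchange algorithm needs at least $n-2d-1$ Radon exchanges in the worst case.*

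*(b) Suppose that each iteration moves to the highest elemental subset that shares at least one point with the current one, with ties broken lexicographically. Then the worst-case number of iterations lies between $n/d-3$ and $2n/(d+1)$.*

*Proof* The lower bounds follow from Theorem 2 with $k=1$ and $k=d$. In (b), the score of a $d$-tuple is the largest height that it attains together with one current point.

For the upper bound, let $E_0,\ldots,E_T$ be the successive subsets. Their heights increase strictly by the Stiefel exchange property [17, Corollary 1]. For $t'\ge t+2$ the subset $E_{t'}$ is higher than $E_{t+1}$, and is therefore disjoint from $E_t$. Hence $E_0,E_2,E_4,\ldots$ are pairwise disjoint, and $T<2n/(d+1)$. □

In the same way, Theorem 4 applies to decomposition methods that start with all multipliers zero and select their working sets by $k$-scans with $k\le d$. It bounds the number of iterations before every support vector has appeared in a working set, since the optimal hyperplane can then be computed from the retrieved points.

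## 8 Conclusion

For $d\ge3$, elemental subsets are the smallest subsets whose scores can locate the support vectors in a number of scans independent of $n$. With one point fewer, a deterministic algorithm needs almost as many scans as it takes to read the data, and a randomized algorithm needs logarithmically many.

As a worst-case statement, the estimate $O((d+1)\log n)$ of [17] therefore fails for every deterministic scoring rule. For large $n\ge d^2$, no randomized scoring rule improves on it by more than a constant factor. This does not conflict with the simulations in [17], which use random data rather than worst-case sets.

Two questions remain. The construction needs two support vectors on each side of the slab, so it does not cover the plane. Furthermore, the randomized bounds agree in $n$ but not in $d$. For single points and large $n$, the optimal number of scans lies between order $d\log n$ and order $d^3\log n$.
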